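\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Masked Words Determine the Topic Posterior?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a topic model, the optimal predictor of $t$ masked words is known to encode the posterior moments of the topic proportions up to degree $t$. We show that it encodes much more. Take any prior, any full-rank matrix of $K$ topics with $\ell_1$ condition number $\kappa$, and any document length $n$. If $t=O(K+\log(1/\delta))$ words are jointly predicted with excess loss $\epsilon\le(C\kappa n)^{-2t}$, then the output determines the \emph{entire} posterior up to average total variation error $\delta$. The mask size depends on neither the document length nor the downstream task. For fixed $K\ge3$, both requirements are of the right order: on long documents with well-conditioned topics, the worst-case error decays as $\exp(-\Theta(\min\{t,\log(1/\epsilon)/\log n\}))$. When word probabilities vary over the prior by at most a fixed factor $B\ge5$, the optimal mask size is $\Theta(\log(K/\delta))$. The upper bounds also hold beyond bag-of-words. The topics may be arbitrary language models with full rank at the masked positions, provided that we use the linear read-out of the predictor and replace $K$ by $K\log(n+1)$ in the mask size.
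\end{abstract}

\section{Introduction}

A language model is trained to fill in a few words, and its representation is then reused for tasks that played no part in training. Why should such a narrow objective preserve what those tasks need?

Topic models give a setting where this question is precise. A document $x$ is generated from hidden topic proportions $w$, labels depend on $w$, and the ideal representation is the posterior of $w$ given $x$. Building on \citet{tosh}, \citet{luo} proved that the optimal predictor of $t$ masked words linearly encodes all posterior moments of degree at most $t$. This holds for every prior, which explains why self-supervised learning (SSL) is robust to misspecification. Their result leaves two things open. First, it covers only polynomial tasks, and each extra degree costs one more masked word, whereas inference with the correct model solves all tasks at once. Second, it is restricted to bag-of-words models, and they pose the extension to richer models as an open problem.

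At first sight the first limitation looks inherent. A distribution is not determined in total variation by any finite number of its moments. Even in transportation distance, $t$ moments resolve it only to a scale of order $1/t$, while the posterior of an $n$-word document can have structure at scale $1/\sqrt n$ or $1/n$. This suggests that the mask must grow with the document.

We prove that it need not grow at all. For every prior and every $n$, two typical documents whose first $O(K+\log(1/\delta))$ posterior moments agree have posteriors within $\delta$ in total variation. The statement is stable, so it applies to approximate minimizers of the loss. It needs no smoothness of the prior, no anchor words, no lower bound on word probabilities, and no asymptotics. As a result, a single self-supervised representation with a nonlinear head nearly matches inference with the correct model on \emph{every} bounded-loss task about $w$. The core of the proof uses only that the likelihood is a product of nonnegative linear forms, so it also covers topics that depend arbitrarily on the preceding text.

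We also prove lower bounds. For fixed $K\ge 3$ they match both the mask size and the exponent in the required accuracy, up to constants. For models with bounded word-probability ratios they match the dependence on $K$ as well.

\subsection{Related Works}

\textbf{Self-Supervised Learning in Latent Variable Models }
The closest works are \citet{tosh} and \citet{luo}, which recover posterior moments with linear probes. \citet{tosh} note that continuous tasks can be reached through the Stone--Weierstrass theorem, with a degree that depends on the task. Guarantees for structured families of tasks appear in \citet{lee}, \citet{wei} and \citet{wang}. \citet{cai} study a different question, namely whether masked prediction recovers the distribution of the data. Our objective for ordered text is joint multi-token prediction, as in \citet{ahn}.

\textbf{Representations as Sufficient Statistics }
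\citet{oko} and \citet{lin} show that near-optimal contrastive encoders are approximately sufficient for the view being predicted, and \citet{hong} studies sufficiency for the next token. We ask when sufficiency for a short target implies sufficiency for the latent variable. \citet{zhang} argue that perfect next-word prediction of an exchangeable sequence implies exact sufficiency. Theorem~\ref{thm:lower} shows that this can fail, even for the exact distribution of the next $t$ words. Our upper bounds give a quantitative replacement.

\textbf{Posterior Moments as Summaries }
\citet{fearnhead} proposed the posterior mean as a summary statistic. \citet{jiang} observe that it is sufficient in exponential families, and that a growing list of posterior moments recovers the posterior weakly. The classical theory of asymptotic sufficiency treats regular families as $n\to\infty$ \citep{lecam,kato}. Our main bound is uniform in the prior and in $n$, and it includes non-regular cases such as rare topics.

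\textbf{Techniques }
Controlling a long product through low-degree symmetric polynomials is a theme in the study of limited independence \citep{gopalan}. We combine a Rademacher moment estimate of the type in \citet{hitczenko} with a stepwise Taylor argument from the theory of quasi-analytic functions \citep{bang}. Our likelihood ratio bounds adapt the counting argument for universal portfolios \citep{cover}, and the midpoint and peeling arguments for convex classes of densities \citep{geer}. We prove all of these ingredients in the form we need.

\subsection{Outline}
Section~\ref{sec:prelim} defines the models and the objective. Section~\ref{sec:main} gives the main result, and Section~\ref{sec:ratio} sharpens it under bounded ratios. Section~\ref{sec:lower} gives the lower bounds. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation }
Let $\gS_K$ be the probability simplex in $\mathbb R^K$, with $K\ge2$. We write $\tv$ for total variation distance and $\E_\pi$ for integration against $\pi$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between statements.

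\subsection{Topic Models}

\begin{definition}[Sequential Topic Model]\label{def:model}
A model consists of a prior $\Delta$ on $\gS_K$ and, for each finite word sequence $h$, a column-stochastic $V\times K$ matrix $A(h)$. First draw $w\sim\Delta$. Then for $i=1,2,\dots$, draw a topic $z_i\sim w$ independently, and draw the word $x_i$ from column $z_i$ of $A(x_{<i})$. The model is \emph{bag-of-words} if $A(h)=A$ for all $h$.
\end{definition}

Bag-of-words models are exactly the general topic models of \citet{luo}. They include LDA, the correlated topic model and Pachinko allocation. In a sequential model, each topic is an arbitrary language model. We set
\begin{equation}\label{eq:d}
d=K\ \text{ for bag-of-words models},\qquad d=K\log(n+1)\ \text{ otherwise},
\end{equation}
where $n\ge1$ is the length of the observed document $x=(x_1,\dots,x_n)$. We only consider documents of positive probability. The likelihood of $x$ is
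\[
L_x(w)=\prod_{i=1}^n\ip{a_i}{w},
\]
where $a_i$ is row $x_i$ of $A(x_{<i})$. The posterior is $\pi_x(dw)=L_x(w)\Delta(dw)/\Prob(x)$.

\subsection{Semi-supervised Learning Setup}

For a function $R$ of the document, let $\pi_R$ be the posterior of $w$ given only $R(x)$. We measure what $R$ loses by
\[
\gap(R)=\E\,\tv(\pi_x,\pi_R).
\]
This one number controls all downstream tasks. Take any label that is independent of $x$ given $w$, and any loss with values in $[0,1]$. The smallest conditional risk is a $1$-Lipschitz function of the posterior in total variation. So the best predictor based on $R(x)$ has risk within $\gap(R)$ of the Bayes predictor, which reads all of $x$ and knows the correct model.

\subsection{Self-supervised Learning}

\textbf{Reconstruction-Based Objective }
Let $y$ be the $t$ words that follow $x$. In a bag-of-words model this is equivalent to masking $t$ random positions. A predictor $f$ outputs a distribution over the $V^t$ values of $y$ and is trained with cross entropy. The minimizer is $f^*(x)=\Prob(y=\cdot\mid x)$. We call $f$ \emph{$\epsilon$-optimal} if its excess loss $\E\,\kl(f^*(x)\,\|\,f(x))$ is at most $\epsilon$.

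\textbf{Linear Read-Out }
The masked words must say something about their topics, so we need a rank condition at the masked positions. The model is \emph{$\kappa$-conditioned} if, for each $h$ of length $n,\dots,n+t-1$, the matrix $A(h)$ has a left inverse $G(h)$ whose columns have $\ell_1$ norm at most $\kappa$. This forces $\kappa\ge1$. For a bag-of-words model with $\mathrm{rank}(A)=K$, one can take $G=A^\dagger$, and $\kappa$ is then the $\ell_1$ condition number used by \citet{luo}. The \emph{read-out} of $f$ is
\begin{equation}\label{eq:readout}
\widehat M(x)_{z_1,\dots,z_t}=\sum_y f(x)_y\prod_{j=1}^tG(xy_{<j})_{z_j,y_j}.
\end{equation}
It estimates the moment tensor $M(x)=\E[w^{\otimes t}\mid x]$ and does not involve the prior.

\begin{definition}
A \emph{representation of $f$} is any function $R$ of the document such that $\widehat M(x)$ is determined by $R(x)$.
\end{definition}

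The read-out is always a representation. If $G(h)$ does not depend on $h$, as in bag-of-words models, then the output $f(x)$ is one too, and so is any hidden layer that determines the output.

\begin{theorem}[Informal]
In every $\kappa$-conditioned model, every representation of a sufficiently accurate predictor of $O(d+\log(1/\delta))$ words determines the posterior up to average error $\delta$. For bag-of-words models with fixed $K\ge3$, this mask size is optimal up to a constant factor.
\end{theorem}

\section{Guarantees for Arbitrary Topics and Priors}\label{sec:main}

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C_*\ge1$ such that the following holds. Consider any $\kappa$-conditioned model as in Definition~\ref{def:model}, any $n\ge1$ and any $\delta\in(0,1)$, and let $d$ be as in \eqref{eq:d}. If
\[
t\ge C_*\big(d+\log(1/\delta)\big)\qquad\text{and}\qquad\epsilon\le(C_*\kappa n)^{-2t},
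\]
then every representation $R$ of an $\epsilon$-optimal predictor satisfies $\gap(R)\le\delta$.
\end{theorem}

The theorem follows from a deterministic statement about two documents. Define
\[
F_x(w)=\frac{L_x(w)}{\max_{\gS_K}L_x},\qquad \Lambda(x)=\E_{\pi_x}\big[F_x^{-1/9}\big]\ge1 .
\]
The quantity $\Lambda(x)$ is large only when the prior pulls the posterior far below the peak of the likelihood. We show that $\E\Lambda(x)\le e^{3d}$ for every prior.

\begin{proposition}\label{prop:pair}
Let $x,x'$ be documents of length $n$ in any model. Put $\Lambda=\max\{\Lambda(x),\Lambda(x')\}$ and $D=\|M(x)-M(x')\|_1$. Then
\[
\tv(\pi_x,\pi_{x'})\le3\Lambda\big(C\Lambda e^{-ct}+(Cn)^tD\big)^{1/18}.
\]
\end{proposition}

As a warm-up, take $t=n$ and $D=0$. The densities $\rho,\rho'$ of the two posteriors with respect to $\Delta$ are polynomials of degree $n$. Matching moments therefore gives
\begin{equation}\label{eq:square}
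\int(\rho-\rho')^2\,d\Delta=(\E_{\pi_x}-\E_{\pi_{x'}})\rho+(\E_{\pi_{x'}}-\E_{\pi_x})\rho'=0 .
\end{equation}
When $t\ll n$, the density $\rho$ can be a narrow spike, and then no polynomial of degree $t$ approximates it on the simplex. We show that $t$ moments nevertheless nearly fix its integral. Let $\hat w$ maximize $L_x$, and widen the spike by considering
\[
\Phi(\zeta)=(\E_{\pi_x}-\E_{\pi_{x'}})\,F_x\big(\hat w+\zeta(w-\hat w)\big),\qquad 0\le\zeta\le1 .
\]
Matching moments makes $\Phi$ vanish to order $t$ at $0$, and we want $\Phi(1)$ to be small. The obstacle is that $\pi_{x'}$ may put mass where $L_x$ is tiny or zero. We overcome it by bounding the even derivatives of the integrand, on all of $[0,1]$, by \emph{low-degree polynomials} in $w$, with constants free of $n$ and $K$. Moment matching transfers these bounds from $\pi_x$ to $\pi_{x'}$. They are strong enough to carry the smallness of $\Phi$ from $0$ to $1$. The proof is in Appendix~\ref{app:main}.

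\paragraph{Contrastive objective}
In a full-rank bag-of-words model, the optimal contrastive score of $x$ against a $t$-word landmark $l$ determines $\Prob(y=l\mid x)$ \citep{tosh,luo}. If the landmarks' rows of $A^{\otimes t}$ span $\mathbb R^{K^t}$, these scores determine $M(x)$. Theorem~\ref{thm:main} with $\epsilon=0$ then applies to the contrastive representation as well.

\section{Guarantees under Bounded Ratios}\label{sec:ratio}

A model has \emph{ratio $B$} if $(A(h)w)_v\le B\,(A(h)w')_v$ for all $h$, all words $v$, and all $w,w'$ in the support of $\Delta$. Under this condition the mask size is only logarithmic in the number of topics.

\begin{theorem}\label{thm:ratio}
Consider a $\kappa$-conditioned model with ratio $B$, and let $\delta\in(0,1)$. If
\[
t\ge1+B\log\frac{216\,d}{\delta^2}\qquad\text{and}\qquad\epsilon\le\Big(\frac{\delta}{4\kappa nKB}\Big)^{4t},
\]
then every representation $R$ of an $\epsilon$-optimal predictor satisfies $\gap(R)\le\delta$.
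\end{theorem}

Here the log-likelihood, measured from its maximum, can be approximated by a polynomial with exponentially small \emph{relative} error. This bounds the symmetrized KL divergence between two posteriors. For sequential models, the resulting mask size depends on the length only through $\log\log n$. The proof is in Appendix~\ref{app:ratio}.

\section{Lower Bounds}\label{sec:lower}

Both theorems ask for a mask that grows as $\delta\to0$, and for an excess loss of the form $n^{-\Theta(t)}$. One construction shows that neither requirement can be avoided.

\begin{theorem}\label{thm:lower}
Let $K\ge3$, $k\ge1$ and $n\ge Kk^2$. There is a $6$-conditioned bag-of-words model with $K$ topics and ratio $5$ such that, for every $t\ge 1$, some predictor $f$ has
\[
\gap(f)\ge\tfrac1{12}\min\{1,K\cdot10^{-7k}\}
\]
and excess loss at most $K(et/n)^k$. If $t<k$, then $f$ is the exact minimizer $f^*$.
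\end{theorem}

The construction uses two sets of $k$ words whose likelihoods differ by a Chebyshev polynomial of degree $k$. Exchanging one set for the other changes the posterior, but it changes no moment of degree below $k$. The words belong to rare topics, so the moments of degree $k$ or more contribute only $O(n^{-k})$ to the loss for fixed $K$ and $t$.

For $\delta<1/12$, we may take any integer $k\ge 1$ with $k<\frac17\log_{10}(K/(12\delta))$, and the gap then exceeds $\delta$. So for bag-of-words models with fixed $B\ge5$, the mask size $\Theta(\log(K/\delta))$ in Theorem~\ref{thm:ratio} is optimal. The same holds for the order of the exponent of $n$ in its accuracy requirement. For fixed $K$, we obtain matching bounds with no ratio assumption.

\begin{corollary}\label{cor:law}
Let $K\ge3$, $t\ge1$, $0\le\epsilon<1$ and $n\ge CK^2t^2$. Put $r=\min\{t,\log(1/\epsilon)/\log n\}$. Then
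\[
e^{-C(r+1)}\le\sup\gap(f)\le e^{K+1-r/C},
\]
where the supremum is over all $6$-conditioned bag-of-words models with $K$ topics and all $\epsilon$-optimal predictors $f$.
\end{corollary}

The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion and Limitations}

In full-rank bag-of-words models, accurate prediction of a number of words that is independent of the document length preserves nearly the whole topic posterior, for every prior. Allowing the topics to depend on context costs at most a logarithmic factor in the mask size, if one uses the linear read-out.

Our guarantees concern the information in the representation. They allow a nonlinear head, and we do not bound the labeled data or the computation needed to learn it. The masked words must be predicted jointly. The constant $C_*$ that our proof gives is very large. Finally, without bounded ratios we know only that the optimal mask size for bag-of-words models lies between $\Omega(\log(K/\delta))$ and $O(K+\log(1/\delta))$. Closing this gap is open, as is the question of whether the factor $\log(n+1)$ for sequential models is needed.

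\appendix

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

Section~\ref{app:reduce} reduces the problem to pairs of documents, and Section~\ref{app:lr} bounds $\E\Lambda(x)$. Section~\ref{app:analytic} proves two analytic lemmas. Section~\ref{app:finish} combines them.

\subsection{Reduction to Pairs of Documents}\label{app:reduce}

\begin{lemma}\label{lem:reduce}
Let $R$ be a representation of an $\epsilon$-optimal predictor in a $\kappa$-conditioned model. Let $x'$ be a conditionally independent copy of $x$ given $R(x)$, and let $D=\|M(x)-M(x')\|_1$. Then
\[
\gap(R)\le\E\,\tv(\pi_x,\pi_{x'}),\qquad \E D\le3\kappa^t\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\pi_R=\E[\pi_{x'}\mid x]$ and convexity. For the second, note that
\[
f^*(x)_y=\sum_{z'}M(x)_{z'}\prod_jA(xy_{<j})_{y_j,z_j'} .
\]
Substitute this into \eqref{eq:readout} and sum over $y_t,y_{t-1},\dots,y_1$ in that order. Each sum produces $\mathbf 1\{z_j=z_j'\}$, so the read-out of $f^*$ is $M(x)$. The read-out map has $\ell_1\to\ell_1$ norm at most $\kappa^t$. Pinsker's and Jensen's inequalities then give $\E\|\widehat M(x)-M(x)\|_1\le\kappa^t\sqrt{2\epsilon}$. Finally, $\widehat M(x)=\widehat M(x')$ and $2\sqrt2\le3$.
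\end{proof}

For a polynomial $Q$ of degree at most $t$, let $\|Q\|_*$ be the least value of $\|T\|_\infty$ over tensors $T$ with $Q(w)=\ip{T}{w^{\otimes t}}$ on $\gS_K$. Then
\begin{equation}\label{eq:transfer}
|(\E_{\pi_x}-\E_{\pi_{x'}})Q|\le\|Q\|_*\,D .
\end{equation}
A tensor of lower order can be padded with all-ones vectors. In particular, a product of at most $t$ linear forms $\ip{b_j}{w}$ has norm at most $\prod_j\|b_j\|_\infty$.

\subsection{The Posterior Stays Near the Peak of the Likelihood}\label{app:lr}

\begin{lemma}\label{lem:lr}
In every model, $\E\Lambda(x)=\E[F_x(w)^{-1/9}]\le e^{3d}$.
\end{lemma}

\begin{proof}
We prove the bound conditionally on $w$.

\emph{Sequential models.} The vector $\mathbf n$ of topic counts of $z_1,\dots,z_n$ takes at most $(n+1)^K$ values. The law of $x$ given $\mathbf n$ does not depend on $w$. Hence $\max L_x\le\sum_{\mathbf n}\Prob(x\mid\mathbf n)$, and
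\[
\E[F_x(w)^{-1/9}]\le\E[F_x(w)^{-1}]\le\sum_x\max L_x\le(n+1)^K .
\]

\emph{Bag-of-words models.} Let $U(w')=L_x(w')/L_x(w)$ and $W=\frac12(w+\gS_K)$. The function $U$ is log-concave and $U(w)=1$, so $F_x(w)^{-1}\le\sup_WU^2$. Define
\[
H(w',w'')=\sqrt n\,\big\|\sqrt{Aw'}-\sqrt{Aw''}\big\|_2,
\]
with entrywise square roots. This is a pseudometric, and its square is convex in each argument. For $w'\in W$ we have
\begin{equation}\label{eq:hell}
\E\,U(w')^{1/2}\le e^{-H(w,w')^2/2},\qquad\E\,U(w')^{-1}\le e^{6H(w,w')^2}.
\end{equation}
Indeed, the first expectation equals $(1-H^2/(2n))^n$. With $p=Aw$ and $p'=Aw'\ge p/2$, the second equals $(1+\sum_{v:p_v'>0}(p_v-p_v')^2/p_v')^n$. Each summand is at most $(1+\sqrt2)^2(\sqrt{p_v}-\sqrt{p_v'})^2$.

For $r>0$, the set $W_r=\{w'\in W:H(w,w')\le r\}$ is convex and has positive $(K-1)$-dimensional volume. Let $\nu$ be the uniform distribution on it, and set
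\[
Z=\int_{H(w,\cdot)\ge r/4}U^{1/2}\,d\nu,\qquad Z'=\int U^{-1}\,d\nu .
\]
By \eqref{eq:hell}, $\E Z\le e^{-r^2/32}$ and $\E Z'\le e^{6r^2}$.

Let $\tau=1/192$ and fix $\bar w\in W_r\setminus W_{r/2}$. The map $w'\mapsto(1-\tau)\bar w+\tau w'$ sends $W_r$ into itself and scales volume by $\tau^{K-1}$. Its image lies within $H$-distance $2r\sqrt\tau\le r/4$ of $\bar w$, and hence at distance at least $r/4$ from $w$. Log-concavity and Jensen's inequality give
\[
Z\ge\tau^{K-1}U(\bar w)^{(1-\tau)/2}\int U^{\tau/2}\,d\nu\ge\tau^{K-1}U(\bar w)^{(1-\tau)/2}(Z')^{-\tau/2}.
\]
Rearrange, take square roots, and apply the Cauchy--Schwarz and Jensen inequalities:
\[
\E\sup_{W_r\setminus W_{r/2}}U^{(1-\tau)/4}\le14^{K-1}(\E Z)^{1/2}(\E Z')^{\tau/4}\le14^{K-1}e^{-r^2/128}.
\]
For the ball $W_1$, the same argument with $Z$ integrated over all of $W_1$ gives the bound $14^{K-1}e^{1/128}$. Adding the shells $r=2,4,8,\dots$ yields $\E\sup_WU^{(1-\tau)/4}\le4\cdot14^{K-1}\le e^{3K}$. The claim follows because $\sup_WU\ge1$ and $2/9\le(1-\tau)/4$.
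\end{proof}

\subsection{Two Analytic Lemmas}\label{app:analytic}

The first lemma bounds derivatives of the likelihood by low-degree polynomials. For $u\in\mathbb R^n$ and even $k\ge2$, define
\[
\sigma(u)=-\sum_iu_i,\qquad g_u(\zeta)=\prod_i(1+\zeta u_i),\qquad
P_k(u)=\frac{\sigma(u)^k+\E_\xi\big(\sum_i\xi_iu_i\big)^k}{k!},
\]
where the $\xi_i$ are independent uniform signs.

\begin{lemma}\label{lem:deriv}
Suppose $u_i\ge-1$ for all $i$ and $\sigma=\sigma(u)\ge0$. For every even $k\ge2$ and every $\zeta\in[0,1]$,
\[
\text{\rm(a)}\quad\frac{|g_u^{(k)}(\zeta)|}{k!}\le C^kP_k(u),\qquad\qquad
\text{\rm(b)}\quad P_k(u)\le2\cdot30^k\,g_u(1)^{-1/9}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(v)=\min\{|v|^2,|v|\}$ and $\Psi(v)=(1+v)e^{-v}$. We may assume $u\neq0$.

\emph{Part (a).} We first show that, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:psi}
|\Psi(v+z)|\le e^{C_0\varphi(z)}\qquad\text{for all real }v\ge-1\text{ and all }z\in\mathbb C .
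\end{equation}
If $|z|\ge1/4$, then
\[
|\Psi(v+z)|=|e^{-z}|\,|\Psi(v)+ze^{-v}|\le e^{|z|}(1+e|z|)\le e^{16\varphi(z)} .
\]
If $|z|<1/4$, write $v+z=p+\mathrm iq$. Then $p\ge-5/4$, so $|\Psi(p)|\le1$. Both $\Psi'$ and $\Psi''$ are bounded on the half-strip $\{\mathrm{Re}\ge-5/4,\ |\mathrm{Im}|\le1/4\}$. Hence
\[
|\Psi(p+\mathrm iq)|\le\sqrt{\Psi(p)^2+q^2\Psi'(p)^2}+O(q^2)\le1+O(q^2).
\]
This proves \eqref{eq:psi}.

We have $g_u(\zeta+z)=e^{-(\zeta+z)\sigma}\prod_i\Psi(\zeta u_i+zu_i)$, with $\zeta u_i\ge-1$ and $\zeta\sigma\ge0$. Choose $\varrho>0$ such that
\begin{equation}\label{eq:radius}
\varrho\sigma+\sum_i\varphi(\varrho u_i)=3k .
\end{equation}
By \eqref{eq:psi}, $|g_u(\zeta+z)|\le e^{3C_0k}$ on $|z|=\varrho$. Cauchy's estimate gives $|g_u^{(k)}(\zeta)|/k!\le e^{3C_0k}\varrho^{-k}$. Since $P_k$ is homogeneous of degree $k$, it suffices to show that $P_k(\tilde u)\ge2^{-k}$ for $\tilde u=\varrho u$. By \eqref{eq:radius}, one of three cases holds.
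\begin{itemize}
\item $\sigma(\tilde u)\ge k$. Then $P_k(\tilde u)\ge k^k/k!\ge1$.
\item $\sum_{|\tilde u_i|\ge1}|\tilde u_i|\ge k$. Then some set $I$ of at most $k$ indices has $\sum_I|\tilde u_i|\ge k$. By Jensen's inequality, $\E(\sum_i\xi_i\tilde u_i)^k\ge\E(\sum_I\xi_i\tilde u_i)^k\ge2^{-k}k^k$.
\item $\sum_{|\tilde u_i|<1}\tilde u_i^2\ge k$. The quantity $\E(\sum_i\xi_i\tilde u_i)^k/k!$ is the coefficient of $z^k$ in $\prod_i\cosh(z\tilde u_i)$. It is therefore at least $2^{-k/2}e_{k/2}$, where $e_{k/2}$ is the elementary symmetric polynomial of degree $k/2$ in the numbers $\tilde u_i^2<1$. Summing over distinct indices one at a time gives $(k/2)!\,e_{k/2}\ge k(k-1)\cdots(k/2+1)$. So $e_{k/2}\ge1$.
\end{itemize}

\emph{Part (b).} The claim is trivial if $g_u(1)=0$. For $v>-1$ we have $v-\log(1+v)\ge(1-\log2)\varphi(v)\ge0.3\,\varphi(v)$. Therefore
\[
-\log g_u(1)=\sigma+\sum_i\big(u_i-\log(1+u_i)\big)\ge0.3\Big(\sigma+\sum_i\varphi(u_i)\Big).
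\]
Take $\lambda=1/30$ and use $\log\cosh(\lambda v)\le\lambda\varphi(v)$. This gives
\[
\lambda^kP_k(u)\le e^{\lambda\sigma}+\prod_i\cosh(\lambda u_i)\le2e^{\lambda(\sigma+\sum_i\varphi(u_i))}\le2g_u(1)^{-1/9}.\qedhere
\]
\end{proof}

The second lemma carries smallness from $0$ to $1$ using only $t$ derivatives.

\begin{lemma}\label{lem:prop}
Let $N\ge1$ and $t\ge2^N$ be integers, and let $\Phi$ be a real polynomial. Suppose that
\begin{itemize}
\item $|\Phi^{(k)}(\zeta)|/k!\le\Gamma\,(N/8)^k$ for all even $k\in[2,t]$ and all $\zeta\in[0,1]$;
\item $|\Phi^{(j)}(0)|/j!\le\beta$ for $0\le j<t$.
\end{itemize}
Then $|\Phi(1)|\le\Gamma N\,8^{-\lfloor t/2^N\rfloor}+t\,4^t\beta$.
\end{lemma}

\begin{proof}
Put $\alpha_j=N^{-j}\Phi^{(j)}/j!$ and $S_k=\sum_{j<k}|\alpha_j|$. Let $k\in[2,t]$ be even, let $j<k$, and let $\zeta\in[0,1-1/N]$. Taylor's theorem applied to $\Phi^{(j)}$ gives
\[
|\alpha_j(\zeta+1/N)|\le\sum_{l=j}^{k-1}\binom lj|\alpha_l(\zeta)|+\binom kj\Gamma\,8^{-k}.
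\]
Summing over $j$ yields $S_k(\zeta+1/N)\le2^k\big(S_k(\zeta)+\Gamma8^{-k}\big)$.

Let $k_m=2^{N-m}\lfloor t/2^N\rfloor$ for $0\le m\le N$. For $m<N$ this is even and lies in $[2,t]$. We claim that
\[
S_{k_m}(m/N)\le\Gamma m\,8^{-k_m}+2^{k_0+\dots+k_{m-1}}\,t\beta .
\]
This holds for $m=0$. The inductive step follows from the recursion with $k=k_m$, together with $S_{k_{m+1}}\le S_{k_m}$ and $4^{-k_m}\le8^{-k_{m+1}}$. To finish, take $m=N$ and note that $|\Phi(1)|\le S_{k_N}(1)$ and $\sum_mk_m\le2t$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:pair} and Theorem~\ref{thm:main}}\label{app:finish}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Write $\pi=\pi_x$, $\pi'=\pi_{x'}$ and $\beta=(2n)^tD$.

\emph{Step 1: the two posteriors give $F_x$ nearly the same integral.}
Let $\hat w$ maximize $L_x$ on $\gS_K$. Define $b_{iz}=a_{iz}/\ip{a_i}{\hat w}-1\ge-1$ and $u_i(w)=\ip{b_i}{w}$. Then $F_x(w)=g_{u(w)}(1)$. The derivative of $\log L_x$ at $\hat w$ toward the $z$-th vertex equals $\sum_ib_{iz}$, and it is nonpositive by optimality. Consequently,
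\[
u_i(w)\ge-1\quad\text{and}\quad\sigma(u(w))\ge0\quad\text{on }\gS_K,\qquad\sum_i|b_{iz}|\le2n\quad\text{for every }z .
\]
The last bound gives $\|P_k(u(\cdot))\|_*\le2(2n)^k/k!\le(2n)^k$ for even $k\in[2,t]$. It also controls the coefficient of $\zeta^j$ in $g_{u(w)}(\zeta)$ for $j\le t$. That coefficient is represented by the tensor $\sum_{i_1<\dots<i_j}b_{i_1}\otimes\dots\otimes b_{i_j}$, whose entries are at most $(2n)^j$ in absolute value.

Let $\Phi(\zeta)=(\E_\pi-\E_{\pi'})\,g_{u(w)}(\zeta)$. By \eqref{eq:transfer}, $|\Phi^{(j)}(0)|/j!\le\beta$ for $j\le t$. For even $k\in[2,t]$, Lemma~\ref{lem:deriv}(b) gives $\E_\pi P_k\le2\cdot30^k\Lambda$, and \eqref{eq:transfer} gives $\E_{\pi'}P_k\le\E_\pi P_k+\beta$. By Lemma~\ref{lem:deriv}(a), for all $\zeta\in[0,1]$,
\[
\frac{|\Phi^{(k)}(\zeta)|}{k!}\le C^k\big(4\cdot30^k\Lambda+\beta\big)\le(\Lambda+\beta)(N/8)^k,
\]
where $N$ is a sufficiently large absolute integer. If $t\ge2^N$, we apply Lemma~\ref{lem:prop}. Otherwise we use $|\Phi(1)|\le1$. In both cases, for suitable absolute constants,
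\begin{equation}\label{eq:eta}
|(\E_\pi-\E_{\pi'})F_x|=|\Phi(1)|\le\eta:=C\Lambda e^{-ct}+(Cn)^tD .
\end{equation}
By symmetry, the same bound holds for $F_{x'}$.

\emph{Step 2: from integrals to total variation.}
We may assume $\eta\le1$. The densities of $\pi$ and $\pi'$ with respect to $\Delta$ are $\rho=mF_x$ and $\rho'=m'F_{x'}$ for some constants $m,m'$. Assume without loss of generality that $m\ge m'$. The first equality in \eqref{eq:square}, together with \eqref{eq:eta}, gives $\int(\rho-\rho')^2d\Delta\le2m\eta$. By the Markov and Cauchy--Schwarz inequalities,
\begin{align*}
\tv(\pi,\pi')=\int(\rho-\rho')_+\,d\Delta
&\le\pi\big(F_x<\sqrt\eta\big)+\Big(\int_{F_x\ge\sqrt\eta}\frac{(\rho-\rho')^2}{\rho}\,d\Delta\Big)^{1/2}\\
&\le\Lambda\eta^{1/18}+\sqrt2\,\eta^{1/4}\le3\Lambda\eta^{1/18}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $x'$ as in Lemma~\ref{lem:reduce}, and let $\Lambda_0=4e^{3d}/\delta$. By Lemma~\ref{lem:lr} and Markov's inequality, $\max\{\Lambda(x),\Lambda(x')\}\le\Lambda_0$ with probability at least $1-\delta/2$. Proposition~\ref{prop:pair}, Lemma~\ref{lem:reduce} and Jensen's inequality give
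\[
\gap(R)\le\frac\delta2+3\Lambda_0\big(C\Lambda_0e^{-ct}+3(C\kappa n)^t\sqrt\epsilon\big)^{1/18}.
\]
For large $C_*$, the assumption on $\epsilon$ gives $3(C\kappa n)^t\sqrt\epsilon\le3(C/C_*)^t\le e^{-ct}$. The second summand is then at most $3(C+1)\Lambda_0^2e^{-ct/18}$. Since $d\ge1$ and $t\ge C_*(d+\log(1/\delta))$, this is at most $\delta/2$ once $C_*$ is large enough.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:ratio}}\label{app:ratio}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $W$ be the convex hull of the support of $\Delta$. It is compact, and the ratio condition extends to it. In particular, $L_x>0$ on $W$. In this proof, $\hat w$ maximizes $L_x$ over $W$. Define $b_i$, $u_i$ and $\sigma$ from $\hat w$ as before. Optimality gives $\sigma\ge0$ on $W$, and
\[
s_x(w):=\log\frac{L_x(\hat w)}{L_x(w)}=\sigma+\sum_iu_i^2\int_0^1\frac{\tau\,d\tau}{1+\tau u_i}.
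\]
Since $s_x\le-\log F_x$, Lemma~\ref{lem:lr} and Jensen's inequality give $\E\,s_x(w)\le27d$.

\emph{A polynomial with small relative error.}
Let $m_{i\tau}=\max_W(1+\tau u_i)\ge1$, and define
\[
Q=\sigma+\sum_iu_i^2\int_0^1\frac{\tau}{m_{i\tau}}\sum_{j=0}^{t-2}\Big(1-\frac{1+\tau u_i}{m_{i\tau}}\Big)^jd\tau .
\]
This polynomial has degree at most $t$. On $W$ we have $(1+\tau u_i)/m_{i\tau}\in[1/B,1]$. Summing the geometric series gives
\[
(1-\eta)s_x\le Q\le s_x\quad\text{on }W,\qquad\text{where }\eta=(1-1/B)^{t-1}\le\frac{\delta^2}{216\,d}.
\]
Let $\beta(x)=\max_{i,z}a_{iz}/\ip{a_i}{\hat w}\ge1$. The linear forms $u_i$ and $1-(1+\tau u_i)/m_{i\tau}$ have coefficients bounded by $\beta(x)$. Hence $\|Q\|_*\le nt\beta(x)^t$.

\emph{Comparing two posteriors.}
Take $x'$ and $D$ as in Lemma~\ref{lem:reduce}, and write $\pi=\pi_x$ and $\pi'=\pi_{x'}$. By \eqref{eq:transfer}, $(1-\eta)\E_{\pi'}s_x\le\E_\pi s_x+\|Q\|_*D$. Since $\eta\le1/2$,
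\begin{equation}\label{eq:half}
(\E_{\pi'}-\E_\pi)s_x\le2\eta\,\E_\pi s_x+2nt\beta(x)^tD .
\end{equation}
The same holds with $x$ and $x'$ exchanged. The function $\log(d\pi/d\pi')$ equals $s_{x'}-s_x$ up to an additive constant. So Pinsker's inequality gives
\begin{equation}\label{eq:jeff}
4\,\tv(\pi,\pi')^2\le\kl(\pi\|\pi')+\kl(\pi'\|\pi)=(\E_{\pi'}-\E_\pi)s_x+(\E_\pi-\E_{\pi'})s_{x'} .
\end{equation}

\emph{Averaging.}
For the true $w$, we have $\beta(x)\le B\sum_{i,z}a_{iz}/\ip{a_i}{w}$. Each summand has mean at most $1$ given $w$ and $x_{<i}$, so $\E\beta(x)\le nKB$. With $\beta_0=4nKB/\delta$, both $\beta(x)$ and $\beta(x')$ are at most $\beta_0$ with probability at least $1-\delta/2$. Combining \eqref{eq:half}, \eqref{eq:jeff} and Lemma~\ref{lem:reduce},
\[
\gap(R)\le\frac\delta2+\big(27d\eta+3nt(\kappa\beta_0)^t\sqrt\epsilon\big)^{1/2}.
\]
The first term under the root is at most $\delta^2/8$. Since $\sqrt\epsilon\le(\kappa\beta_0)^{-2t}$ and $t\ge4$, the second is at most $3nt(\delta/(4n))^t\le\delta^2/8$.
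\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Two polynomials.}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $\mu$ be the arcsine law on $[-1,1]$. Under $\mu$, $T_k$ is orthogonal to all polynomials of lower degree, and $\int|T_k|\,d\mu=2/\pi$. Also $|T_k|\le8^k/2$ on $[-4,4]$. Define
\[
Q_\pm(\theta)=T_k(\theta+3)\pm8^{-k}T_k(\theta).
\]
On $[-4,-2]$, the first term alternates between $1$ and $-1$ at $k+1$ points, and the second is at most $1/2$ in absolute value. So $Q_\pm$ has $k$ roots in $(-4,-2)$, and
\[
Q_\pm(\theta)=2^{k-1}\prod_{j=1}^k\omega_j^\pm(\theta+r_j^\pm),
\]
where $r_j^\pm\in(2,4)$, $\omega_1^\pm=1\pm8^{-k}$, and $\omega_j^\pm=1$ for $j\ge2$.

Both polynomials are positive on $[-1,1]$ and have the same integral $Z\le8^k/2$ against $\mu$. The probability measures $\mu_\pm=Q_\pm\mu/Z$ agree on polynomials of degree below $k$, and
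\[
\tv(\mu_+,\mu_-)=\frac{2\cdot8^{-k}}{\pi Z}\ge64^{-k}.
\]
Their Hellinger affinity is at most $\sqrt{1-\tv^2}\le1-\gamma$, where $\gamma=4096^{-k}/2$.

\emph{The model.}
A \emph{block} has $2k$ words $(\pm,j)$ and one filler word. For $\theta\in[-1,1]$, let $p_\theta$ give probability $\omega_j^\pm(\theta+r_j^\pm)/(12k)$ to $(\pm,j)$, and give the remaining probability $q_\theta$ to the filler. Then $q_\theta\in[1/6,5/6]$ and $q_{-1}-q_1=1/3$. The block has two topics, $p_1$ and $p_{-1}$.

Take $m=\lfloor(K-1)/2\rfloor\ge K/4$ blocks with disjoint vocabularies. Add one topic that always emits a private stop word. Draw $\theta_1,\dots,\theta_m$ independently from $\mu$. Give weights $\frac kn\cdot\frac{1\pm\theta_b}2$ to the topics $p_{\pm1}$ of block $b$, and weight $1-mk/n$ to the stop topic. If $K$ is even, add one more topic with a private word and weight zero. Each word of the document then falls in block $b$ with probability $k/n$, and in that case it has law $p_{\theta_b}$.

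This model has ratio $5$. Within a block, the rows $3(q_{-1}-\mathbf 1_{\rm filler})$ and $3(\mathbf 1_{\rm filler}-q_1)$ form a left inverse of $(p_1,p_{-1})$. So the model is $6$-conditioned.

\emph{The predictor.}
Call a block \emph{special} in $x$ if its words in $x$ are exactly $(+,1),\dots,(+,k)$ in some order, or exactly $(-,1),\dots,(-,k)$ in some order. The posterior of $(\theta_b)_b$ is a product over blocks, and a special block contributes the factor $\mu_+$ or $\mu_-$. Let $\tilde x$ be obtained from $x$ by flipping the signs in all special blocks. This is an involution. It preserves the probability of the document, because $Q_+$ and $Q_-$ have the same integral. Define
\[
f(x)=\tfrac12\big(f^*(x)+f^*(\tilde x)\big).
\]
Suppose $y$ has fewer than $k$ words in every block. Its likelihood is then a product of polynomials of degree below $k$ in the variables $\theta_b$, so $f(x)_y=f^*(x)_y$. For all other $y$, we have $f^*(x)_y\le2f(x)_y$. The excess loss is therefore at most
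\[
\Prob(\text{some block contains at least }k\text{ words of }y)\le m\binom tk\Big(\frac kn\Big)^k\le K\Big(\frac{et}n\Big)^k .
\]
If $t<k$, then $f=f^*$.

\emph{The gap.}
Let $N$ be the number of special blocks, and let $Y=\gamma N$. Since $f(x)=f(\tilde x)$ and the involution preserves probability, the triangle inequality gives $\gap(f)\ge\frac12\E\,\tv(\pi_x,\pi_{\tilde x})$. Hellinger affinity is multiplicative over products, and $\tv$ is at least one minus the affinity. Hence
\[
\gap(f)\ge\frac12\E\big[1-(1-\gamma)^N\big]\ge\frac12\E\frac Y{1+Y}\ge\frac12\cdot\frac{(\E Y)^2}{\E Y+\E Y^2},
\]
where the last step is the Cauchy--Schwarz inequality.

A given block receives exactly $k$ words with probability $\binom nk(k/n)^k(1-k/n)^{n-k}\ge e^{-k}$. In that case it is special with probability at least $k!/(12k)^k\ge(12e)^{-k}$. So it is special with probability $p\ge89^{-k}$. The blocks are independent given their word counts. Two given blocks are therefore both special with probability
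\[
p^2\cdot\frac{\binom{n-k}k}{\binom nk}\cdot\frac{(1-2k/n)^{n-2k}}{(1-k/n)^{2n-2k}}\le p^2(1-k/n)^{-2k}\le4p^2,
\]
where we used $n\ge2k^2$. It follows that $\E Y^2\le\E Y+4(\E Y)^2$, and so
\[
\gap(f)\ge\frac{\E Y}{4+8\,\E Y}\ge\frac1{12}\min\{1,\E Y\}.
\]
Finally, $\E Y=\gamma mp\ge\frac K8(4096\cdot89)^{-k}\ge K\cdot10^{-7k}$. \qed

\subsection{Proof of Corollary~\ref{cor:law}}

\emph{Upper bound.} Let $t_0=\lfloor r/4\rfloor$ and $\delta=e^{K-t_0/C_*}\le e^{K+1-r/(4C_*)}$. We may assume $\delta<1$, which implies $t_0\ge1$. By data processing, the marginal of $f$ on the first $t_0$ masked words is $\epsilon$-optimal, and $f(x)$ is a representation of it. For $n\ge6C_*$, we have $\epsilon\le n^{-r}\le n^{-4t_0}\le(6C_*n)^{-2t_0}$. Theorem~\ref{thm:main} with mask size $t_0$ gives $\gap(f)\le\delta$.

\emph{Lower bound.} Apply Theorem~\ref{thm:lower} with $k=\lfloor2r\rfloor+1\le3t$. This is allowed when $n\ge9K^2t^2$. If $r=t$, then $k>t$ and the predictor is exactly optimal. Otherwise its excess loss is at most $(eKt/n)^k\le n^{-k/2}\le n^{-r}=\epsilon$. In both cases, its gap is at least $10^{-7(2r+1)}/12$. \qed

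\end{document}
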